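# Facility Location in Congested Undirected Networks: Constant Load Blowup within an Exact Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study facility location in undirected networks in which every node and every link has its own convex, piecewise-linear cost of carrying traffic, possibly with a hard capacity. Demands are splittable, facilities have arbitrary opening costs, and there is a budget on the total opening cost. We give a deterministic polynomial-time algorithm that stays within the budget and opens facilities that can serve a constant fraction of every demand at no more than the optimal cost of serving all of it. In a network with lengths and capacities, this is a constant-factor approximation of the shipping cost with a constant-factor blowup in the capacities. The constant is absolute but very large. We also show that the fraction can be raised to $1/(1+\varepsilon)$ if the budget grows by a factor of $O(1+\log(1/\varepsilon))$. This dependence on $\varepsilon$ is optimal unless NP $\subseteq$ DTIME$[n^{O(\log\log n)}]$.

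## 1 Introduction

A video provider wants to install servers in a backbone network. It knows the traffic that each town will request, the price of a server at each available site, and the total that it may spend. If the network had unlimited capacity, every town would use its nearest server. But a link has a bandwidth, a router has a throughput, and both become more costly to use as they fill up. Where should the servers go? And if a little extra capacity is available everywhere, how much easier does the choice become?

The metric facility location problems leave these effects out, since the cost of one shipment does not depend on the others. Korupolu, Plaxton, and Rajaraman [13] obtained constant-factor and bicriteria guarantees for the metric problems by adding, dropping, and swapping facilities. Their analysis rests on two facts: a poor solution gains from adding a facility, and a solution with too many facilities can afford to lose one. They derive the second fact from the triangle inequality. We show that constant-factor guarantees survive without a metric. It is enough that paths can be reversed and that costs are convex.

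Informally, we must open facilities of total cost at most $K$ and route all demand from them through an undirected network. Each node and link charges a convex, piecewise-linear function of its load, and demands may be split among paths. An *$(a,b)$-approximation algorithm* runs in polynomial time, spends at most $bK$ on facilities, and finds a routing that costs at most the optimum once all of its loads are divided by $a$. If each node and link has just a length and a capacity, this says that the shipping cost is at most $a$ times optimal and that capacities are exceeded by a factor of at most $a$. With lengths alone and unit opening costs, it is the notion used for $k$-median in [13].

Previous results concern two special cases. In the first, the network is a metric and only the facilities may have capacities. Constant factors are known for (i) $k$-median [3] and knapsack median [14], (ii) capacitated facility location [13, 15], and (iii) capacitated $k$-median with a $1+\varepsilon$ blowup in the capacities or in $k$ [6, 7].

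In the second case, the links have capacities but no lengths. This is the *simultaneous source location* problem of Andreev et al. [1]. For unit opening costs and total integer demand $D$, they give $(1,O(\log D))$- and $(O(\log^2 n\log\log n),1)$-approximation algorithms. They also show that the first bound is tight unless P = NP, so some blowup in the loads is unavoidable. With unit demands, the problem is the *graph label selection* problem of Guillory and Bilmes [9]. For it, Cohen-Addad et al. [5] obtain $(1,O(\log n))$, and John et al. [12] obtain $(\tilde O(\log^{1.5}n),1)$. Both results with $b=1$ replace the network by a tree, using decompositions developed for oblivious routing. Oblivious routing has polynomial lower bounds when nodes have capacities [10].

We prove two results for the general problem, with costs and capacities on both nodes and links and with arbitrary opening costs. The main result is an $(O(1),1)$-approximation algorithm (Corollary 7.2). The second is a $(1+\varepsilon,\,3\ln(1/\varepsilon)+18)$-approximation algorithm for every $0<\varepsilon\le1$ (Corollary 5.3). The constant in the main result is far too large to be of practical use, and the specialized algorithms above remain better for the metric problems. The restriction to undirected networks is necessary: in a directed network, even reaching all clients is the set cover problem.

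| *Network* | *Opening costs* | *Bound $(a,b)$* | *Reference* |
|---|---|---|---|
| link capacities only | unit | $(1,O(\log D))$ | [1] |
| | unit | $(O(\log^2 n\log\log n),1)$ | [1] |
| link capacities only, unit demands | unit | $(1,O(\log n))$ | [5] |
| | unit | $(\tilde O(\log^{1.5}n),1)$ | [12] |
| convex costs and capacities on nodes and links | arbitrary | $(O(1),1)$ | this paper |
| | arbitrary | $(1+\varepsilon,\,3\ln(1/\varepsilon)+18)$ | this paper |

Table 1: Approximation bounds for facility location in congested undirected networks.

Several of our tools are borrowed. Splitting demands into chunks and decomposing a difference graph come from [13]. The notion of one facility capturing another, and the pairing in Claim 6.1, are adapted from Arya et al. [2]. The submodularity of optimal flow values is classical [8], and we use Sviridenko's algorithm [16] to exploit it. A dichotomy between solutions that can shed facilities cheaply and solutions that resemble the optimum also appears in work on metric $k$-median [4].

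Section 2 defines the problem, Section 3 outlines the algorithms, and Section 4 collects facts about flows. Section 5 treats a $1+\varepsilon$ blowup in the loads. Sections 6 and 7 prove the main result, and Section 8 applies it to hypergraphs. Two proofs are deferred to Appendix A.

## 2 Facility Location Problems in Congested Networks

The input is an undirected graph $G=(N,E)$ with $n$ nodes, a set $F\subseteq N$ of sites, and an integer budget $K$. Each node $j$ has a rational demand $d_j\ge0$, and each site $i$ has an integer opening cost $f_i\ge0$. We call $f(S)=\sum_{i\in S}f_i$ the *weight* of $S$.

Each node $v$ has a capacity $u_v\in(0,\infty]$ and a cost function $\varphi_v$ with $\varphi_v(0)=0$. This function is convex, nondecreasing, and piecewise linear on $[0,u_v]$, and it is infinite beyond $u_v$. Its breakpoints and slopes are rational and are listed in the input. A link with a cost or a capacity is represented by subdividing it with a new node. A facility with a capacity is represented by a new leaf.

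A *flow* $x$ is a finite collection of walks in $G$, each carrying a nonnegative amount. Its *load* $x_v$ is the total amount that visits $v$, counting endpoints and repeated visits. We also write $x$ for the vector of loads, and we set
$$\Phi(x)=\sum_{v\in N}\varphi_v(x_v).$$
A *routing for* $S\subseteq F$ is a flow whose walks start in $S$ and deliver $d_j$ to each node $j$. The *output* $D_s$ of $s\in S$ is the amount that starts at $s$.

Let OPT be the least value of $\Phi(x)$ over all routings for sets of weight at most $K$. We assume that OPT is finite. An $(a,b)$-approximation algorithm returns, in polynomial time, a set $S$ with $f(S)\le bK$ and a routing $x$ for $S$ with $\Phi(x/a)\le\mathrm{OPT}$.

## 3 The Local Search Paradigm

Both algorithms are given a bound $Z>0$ with $Z\ge\mathrm{OPT}$; Section 3.1 removes this assumption. We divide all the functions $\varphi_v$ by $Z$, and we fix a set $S^*$ and a routing $x^*$ for it with $f(S^*)\le K$ and $\Phi(x^*)\le1$.

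For a load vector $x$, define
$$\|x\|=\inf\{\alpha>0:\Phi(x/\alpha)\le1\}.$$
By convexity, $\|\cdot\|$ is monotone, subadditive, and positively homogeneous. For $\alpha>0$, we have $\|x\|\le\alpha$ exactly when $\Phi(x/\alpha)\le1$. Moreover, if $\Phi(x/\alpha)\le c$ with $c\ge1$, then $\|x\|\le c\alpha$.

A set is *$\alpha$-feasible* if it has a routing $x$ with $\|x\|\le\alpha$. Whenever a set is known to be $\alpha$-feasible, we compute such a routing afresh as a minimum-cost flow. This keeps all numbers of polynomial length.

The algorithms maintain a set of open facilities and repeatedly lower its weight. Unlike the steps in [13], one step may change many facilities. In Section 5, each step lowers the weight sharply and barely raises $\alpha$. In Section 7, a step either lowers the weight and multiplies $\alpha$ by a constant, or *resets* $\alpha$ to an absolute constant while staying close to the budget. The reset prevents the losses from accumulating.

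### 3.1 Finding an Initial Solution and the Optimal Cost

The initial solution consists of all sites of cost at most $K$. It contains $S^*$, so it is 1-feasible, and its weight is at most $nK$.

Suppose that a procedure, given $Z\ge\mathrm{OPT}$, returns an $a$-feasible set of weight at most $bK$. For every set, the minima of $\Phi(x)$ and $\Phi(x/a)$ under the original costs are values of linear programs. Each is therefore $0$, infinite, or in $[2^{-L},2^L]$, where $L$ is polynomial in the input size.

Run the procedure with $Z=2^{-L-1}(1+\delta)^i$ for $i=0,1,\dots$, and abort any run that exceeds its time bound. Keep the first output that meets both guarantees, which can be checked. Either $i=0$ and $\Phi(x/a)=0$, or $Z\le(1+\delta)\mathrm{OPT}$. In both cases, convexity shows that we have a $((1+\delta)a,\,b)$-approximation.

## 4 Preliminaries

**Forwarding.** Let $x$ be a routing for $S$, let $U\subseteq S$, and let $S'\supseteq S-U$. Suppose that a flow $y$ brings $D_s$ units from $S'$ to each $s\in U$. Prefixing the walks of $x$ that start in $U$ with those of $y$ gives a routing for $S'$ with load at most $x+y$. Since $G$ is undirected, any walk may be reversed when we build $y$.

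**The split network.** Replace each node $v$ by an arc $(v^-,v^+)$, and each edge $uv$ by arcs $(u^+,v^-)$ and $(v^+,u^-)$. Flows in $G$ correspond to nonnegative flows in this network that enter at nodes $i^-$ and leave at nodes $j^+$. The load of $v$ is the flow on $(v^-,v^+)$.

**Differences.** If $x$ and $y$ are two such flows, then $y-x$ has a *conformal decomposition* into cycles and paths. Each path runs from a node of net supply to a node of net deficit. An arc is used forward only if $y>x$ on it, and backward only if $y<x$. Adding any of these paths and cycles to $x$ gives a flow that lies between $x$ and $y$ on every arc.

The amount of the decomposition that visits a node of the split network is the larger of its inflow and its outflow. This equals half the sum of the absolute flows on its arcs and its absolute net supply, so it is subadditive. Hence at most $x_v+y_v$ units visit each of $v^-$ and $v^+$, and
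$$\text{the paths project to walks in } G \text{ of total load at most } 2(x+y). \tag{1}$$

**Submodularity.** Consider circulations in a directed graph in which each arc has a convex, piecewise-linear cost on a closed interval of allowed values. Some arcs, all leaving one root node, are *optional*. An optional arc must carry zero unless it is switched on, in which case its interval has left endpoint zero. Let $h(Q)$ be the minimum cost when the optional arcs in $Q$ are on, and suppose that $h$ is finite.

**Lemma 4.1** *The function $g(Q)=h(\emptyset)-h(Q)$ is nondecreasing and submodular. Given nonnegative integer weights on the optional arcs and a budget, one can find in polynomial time a set within the budget whose value is at least $1-1/e$ times the largest value of such a set.*

**Proof:** Deferred to Appendix A. ∎

## 5 Facility Location with a Small Blowup in the Loads

For later use, we allow a set $P$ of facilities that are already open and are not paid for. In this section, $\alpha$ and $K'$ are such that $P\cup S^\circ$ is $\alpha$-feasible for some unknown set $S^\circ$ with $f(S^\circ)\le K'$.

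**Theorem 5.1 (Adding Facilities)** *Let $0<\gamma\le1/16$. Suppose that $P\cup S$ is $\alpha$-feasible and $f(S)\le2K'/\gamma$. Then we can find in polynomial time a set $S'$ such that $f(S')\le(3\ln(1/\gamma)+5)K'$ and $P\cup S'$ is $(1+6\gamma)\alpha$-feasible.*

We first add facilities that take over almost all of the output of almost all of $S$. We then move the remaining output along the difference between the two routings.

**Proof:** Let $x$ be a routing for $P\cup S$ with $\|x\|\le\alpha$. Discard the members of $S$ that lie in $P$ or have zero output. If now $f(S)=0$, return $S$.

For $Q\subseteq F$, consider routings $y$ in which $P\cup Q$ has unlimited supply and each $t\in S$ has a further supply $z_t\in[0,D_t]$. Let $h(Q)$ be the minimum of
$$\gamma^2\,\Phi(y/\alpha)+\sum_{t\in S}\frac{f_t}{f(S)}\cdot\frac{z_t}{D_t}.$$
This has the form required by Lemma 4.1, with an optional arc from the root to each site. We have $h(\emptyset)\le\gamma^2+1$ and $h(S^\circ)\le\gamma^2$.

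Apply Lemma 4.1 with budget $K'$ a total of $\lceil3\ln(1/\gamma)\rceil$ times, keeping the earlier choices switched on. Each application reduces $\max\{h(Q)-\gamma^2,0\}$ by a factor of at least $e$. We obtain a set $Q$ with $f(Q)\le(3\ln(1/\gamma)+1)K'$ and $h(Q)\le\gamma^2+\gamma^3$.

Let $(y,z)$ attain $h(Q)$. Then $\|y\|\le(1+\gamma)\alpha$. The set $S_1=\{t\in S:z_t>\gamma D_t\}$ has weight at most $(\gamma+\gamma^2)f(S)\le4K'$. We return $S'=Q\cup S_1$.

It remains to close the facilities $t\in S-S'$. In $y-x$, only members of $P\cup Q$ have net supply, and each such $t$ has net deficit $D_t-z_t\ge(1-\gamma)D_t$. Take the paths of a conformal decomposition that end at $t$, and scale them to carry $z_t$. The scaling factor is at most $\gamma/(1-\gamma)$. By (1), forwarding along these paths turns $y$ into a routing for $P\cup S'$ of norm at most
$$(1+\gamma)\alpha+\frac{\gamma}{1-\gamma}\cdot2(2+\gamma)\alpha\le(1+6\gamma)\alpha.\qquad∎$$

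**Corollary 5.2** *For $0<\varepsilon\le1$, we can find in polynomial time a set $S$ such that $f(S)\le(3\ln(1/\varepsilon)+14)K'$ and $P\cup S$ is $(1+\varepsilon)\alpha$-feasible.*

**Proof:** Let $\gamma_j=2^{-j}\varepsilon/18$ and $J=\lceil\log_2n\rceil$. Start with all sites of cost at most $K'$, whose weight is at most $nK'\le2K'/\gamma_J$. Apply Theorem 5.1 with $\gamma_J,\gamma_{J-1},\dots,\gamma_0$ in turn, updating $\alpha$ each time.

For $\gamma\le1/16$ we have $3\ln(1/\gamma)+5\le1/\gamma$. The step with $\gamma_j$ therefore leaves weight at most $K'/\gamma_j=2K'/\gamma_{j-1}$, as the next step requires. The final weight is at most $(3\ln(18/\varepsilon)+5)K'$, which is within the stated bound. The norm grows by a factor of at most $\prod_j(1+6\gamma_j)\le e^{2\varepsilon/3}\le1+\varepsilon$. ∎

**Corollary 5.3** *For $0<\varepsilon\le1$, the problem of Section 2 has a deterministic $(1+\varepsilon,\,3\ln(1/\varepsilon)+18)$-approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$.*

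**Proof:** Use Corollary 5.2 with $P=\emptyset$, $\alpha=1$, $K'=K$, and accuracy $\varepsilon/3$. Then apply Section 3.1 with $\delta=\varepsilon/3$. ∎

Suppose next that the nodes and links have only lengths and capacities, and that there is no budget. Run a $(1+\varepsilon,b)$-approximation algorithm with $K=0,1,2,4,\dots$, and keep the valid output with the least total cost. For any feasible solution with opening cost $C_f$ and shipping cost $C_s$, the result costs at most $2bC_f+(1+\varepsilon)C_s$. This gives the following.

**Corollary 5.4** *Consider facility location with splittable demands in undirected networks with lengths and capacities on nodes and links. For $0<\varepsilon\le1/2$, the sum of the opening and shipping costs can be approximated within $O(\log(1/\varepsilon))$, with a blowup of $1+\varepsilon$ in the capacities.* ∎

The same observation shows that Corollary 5.3 has the right dependence on $\varepsilon$. For metric uncapacitated facility location, Jain et al. [11] show that a guarantee of $\gamma_fC_f+\gamma_cC_s$ with $\gamma_f\ge1$ and $\gamma_c<1+2e^{-\gamma_f}$ implies NP $\subseteq$ DTIME$[n^{O(\log\log n)}]$. Barring this inclusion, $b\ge\frac12\ln(2/\varepsilon)$.

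## 6 Preliminaries for the Exact Budget

From now on, all opening costs are positive. This loses no generality, since replacing $f_i$ by $(n+1)f_i+1$ and $K$ by $(n+1)K+n$ does not change which sets are within the budget.

We fix numbers $\tau>0$ and $\alpha\ge750$, a set $S$ with $f(S)>K$, and a routing $x$ for $S$ with $\|x\|\le\alpha$. Every $s\in S$ has output $D_s>0$, and $d^s_j$ denotes the amount that $s$ delivers to $j$.

A set $U\subseteq S$ is *leaky* if there are flows $y^s$, for $s\in U$, such that $y^s$ carries $D_s/24$ from $s$ to $S-s$ and $\|\sum_{s\in U}y^s\|\le3\alpha$. We call $S$ *stable* if every leaky set has weight less than $\tau$.

### 6.1 Classifying the Facilities

The notions in this subsection depend on $S^*$ and are used only in the analysis.

Split each demand into *chunks*, each served by one walk of $x$ and one walk of $x^*$. The two walks of a chunk connect some $s\in S$ to some $o\in S^*$. Let $m(s,o)$ be the total size of the chunks that connect $s$ to $o$, and write $m(s,Q)=\sum_{o\in Q}m(s,o)$. Let $D^*_o$ be the output of $o$ in $x^*$.

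The sets $O_s=\{o\in S^*:m(s,o)>D^*_o/2\}$ are pairwise disjoint. We place each $s\in S$ in the first of the following classes that applies.

1. $s$ is *mixed* if $\sum_o\min\{m(s,o),\,D^*_o-m(s,o)\}\ge D_s/24$.
2. $s$ is *crowded* if $f(O_s)\ge\frac32f_s$.
3. $s$ is *scattered* if some $Q_s\subseteq O_s$ has $f(Q_s)\le\frac34f_s$ and $m(s,Q_s)\ge D_s/12$. We fix one such $Q_s$.
4. Otherwise, $s$ is *matched*.

**Claim 6.1** *The set of mixed facilities is leaky.*

**Proof:** For each $o$, arrange its chunks around a circle of circumference $D^*_o$, keeping those of each $s$ contiguous. Pair every point with its antipode. The points of $s$ that are paired with points of other facilities have measure $\min\{m(s,o),D^*_o-m(s,o)\}$.

Each such pair gives a walk from $s$ through $o$ to another facility of $S$. Every chunk is used at most twice, so the total load is at most $2(x+x^*)$. Its norm is at most $2\alpha+2\le3\alpha$. ∎

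**Claim 6.2** *For each matched $s$, there is $o_s\in O_s$ with $m(s,o_s)>\frac{19}{24}D_s$, $D^*_{o_s}<\frac{25}{24}D_s$, and $f_{o_s}<\frac32f_s$.*

**Proof:** Since $s$ is not mixed, $m(s,O_s)>\frac{23}{24}D_s$, and each $o\in O_s$ has $D^*_o<m(s,o)+D_s/24$. Since $s$ is not crowded, $f(O_s)<\frac32f_s$.

List $O_s$ in any order. Let $A$ be the longest proper prefix of weight at most $\frac34f_s$, let $o_s$ be the next element, and let $B$ be the rest. If $B$ is nonempty, then $f(A+o_s)>\frac34f_s$, so $f(B)<\frac34f_s$. Since $s$ is not scattered, both $m(s,A)$ and $m(s,B)$ are less than $D_s/12$. The claim follows. ∎

For matched $s$, we set $Q_s=\{o_s\}$. We define the *available saving*
$$\Gamma=\sum_{s\text{ scattered or matched}}\max\{f_s-f(Q_s),\,0\}.$$

We also divide the cost of $x^*$ among the facilities of $S$. Let $x^{*s}$ be the part of $x^*$ that serves the chunks of $s$, and put
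$$q_s=\sum_{v:\,x^*_v>0}\frac{x^{*s}_v}{x^*_v}\,\varphi_v(x^*_v).$$
Then $q(S)\le1$. By convexity, $\Phi(\sum_{s\in T}x^{*s})\le q(T)$ for every $T\subseteq S$.

### 6.2 Partial Covers

Let $H$ be the split network with one extra sink $t_s$ for each $s\in S$, and with arcs $(j^+,t_s)$ of capacity $d^s_j$. A flow into $t_s$ serves part of the demand that $s$ currently serves.

A *partial cover at level $\eta$* consists of a set $U\subseteq S$ of *covered* facilities, a set $Q\subseteq F$, and a flow $w$ in $H$ with $\Phi(w)<\infty$. The flow is supplied by $Q$. It delivers $\eta D_s$ to $t_s$ for each $s\in U$, and nothing to the other sinks.

Let $s\notin U$. An *extension for $s$ from $Q'$ of value $\nu$* is a signed flow $z$ in $H$ that has nonnegative supplies at $Q'$, delivers $\nu$ to $t_s$, and is conserved elsewhere. We require $w+z$ to be nonnegative and to respect the arc capacities. Thus an extension may reroute earlier flow. Its *price* is
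$$p(z)=\sum_v\max\{\varphi_v(w_v+z_v)-\varphi_v(w_v),\,0\}.$$
We have $\Phi(w+z)\le\Phi(w)+p(z)$. For $0\le c\le1$, the flow $cz$ is also an extension, and $p(cz)\le c\,p(z)$.

Our procedures start from the empty cover and only add cheapest extensions of value $\eta D_s$. These are minimum-cost flows. By the integrality of such flows, $w$ remains a multiple of a fixed rational unit, so its description stays polynomial.

The next lemma shows that, in a stable solution, the choices already made obstruct few of the choices suggested by $S^*$.

**Lemma 6.3 (Extending a Cover)** *Suppose that $S$ is stable and that $(U,Q,w)$ is a partial cover with $\|w\|\le186$. Let $T\subseteq S-U$ consist of scattered and matched facilities. Then there is $T_0\subseteq T$ with $f(T_0)<\tau$ such that:*

- *each $s\in T-T_0$ has an extension $z^s$ from $Q_s$ of value at least $m(s,Q_s)-D_s/24$; and*
- *$\sum_{s\in T-T_0}p(z^s)\le q(T)$.*

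**Proof:** Deferred to Appendix A. ∎

## 7 Facility Location with an Exact Budget

We keep the assumptions of Section 6. The following theorem provides the improvement step.

**Theorem 7.1** *We can compute in polynomial time a set $S'$ that satisfies one of the following:*

*(i) $f(S')\le f(S)-\tau/96$, and $S'$ is $20000\alpha$-feasible;*

*(ii) $f(S')\le K+2500\tau$, and $S'$ is $750$-feasible.*

**Corollary 7.2 (Main Result)** *There is an absolute constant $a$ such that the problem of Section 2 has a deterministic polynomial-time $(a,1)$-approximation algorithm.*

**Proof:** Corollary 5.2 gives a 2-feasible set of weight at most $14K$. We proceed in phases. We always discard facilities of zero output, and we stop as soon as the weight is at most $K$.

A phase begins with a 750-feasible set of weight $K+R$, where $R\ge1$. Set $\tau=R/5000$ and $\alpha=750$, and apply Theorem 7.1 repeatedly. After outcome (i), multiply $\alpha$ by $20000$. After outcome (ii), begin a new phase.

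Outcome (i) can occur at most $480000$ times in a phase before the weight falls to $K$. Outcome (ii) gives a 750-feasible set of weight at most $K+R/2$. Since $R$ is an integer, there are $O(\log(K+2))$ phases. The final set is within the budget and is $750\cdot20000^{480000}$-feasible. Section 3.1, with $\delta=1$, completes the proof. ∎

The theorem follows from three lemmas. The first drops facilities, and the second replaces facilities by cheaper sets. If neither makes progress, then $S$ nearly matches $S^*$ facility by facility, and the third lemma uses this to rebuild the solution.

**Lemma 7.3 (Dropping Facilities)** *There is a polynomial-time procedure that either achieves outcome (i) or fails. If it fails, then $S$ is stable.*

**Lemma 7.4 (Swapping Facilities)** *Suppose that $S$ is stable. There is a polynomial-time procedure that either achieves outcome (i) or fails. If it fails, then $\Gamma<6\tau$.*

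**Lemma 7.5 (Recentering Facilities)** *Suppose that $S$ is stable and $\Gamma<6\tau$. There is a polynomial-time procedure that achieves outcome (ii).*

**Proof of Theorem 7.1:** Run the three procedures in order, and stop at the first success. ∎

### 7.1 Proof of Lemma 7.3

We use a family of at most $4n$ subsets $A\subseteq S$. For a uniformly random member of the family, the events $s\in A$ have probability $1/2$ and are pairwise independent. To construct it, label the facilities by distinct vectors over $\mathbf F_2$ and take the zero sets of all affine functions.

Try every $A$ in the family and every power of two $\beta\ge1$ with $\tau/6\le\beta\le2f(S)$. For $U\subseteq A$, consider flows $y$ that carry $\xi_sD_s/96$ from each $s\in U$ to $S-A$, where $\xi_s\in[0,1]$. Let $g(U)$ be the maximum of
$$\sum_{s\in U}f_s\xi_s-\frac\beta4\,\Phi\!\left(\frac y{3\alpha}\right).$$
Lemma 4.1 applies, with an optional arc from the root to each $s\in A$. Use it to find $U$ with $f(U)\le\beta$. The trial succeeds if $g(U)\ge\beta/8$, and the procedure fails if no trial succeeds.

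In a successful trial, $\Phi(y/3\alpha)\le4$, so $\|y\|\le12\alpha$. Also $\sum_{s\in U}f_s\xi_s\ge\beta/8$, so the facilities with $\xi_s\ge1/16$ have weight at least $\beta/16\ge\tau/96$. Close these facilities. To forward their output, reverse their walks in $y$ and scale them by at most $16\cdot96=1536$. The new routing has norm at most $\alpha+1536\cdot12\alpha\le20000\alpha$, which is outcome (i).

Now suppose that some leaky set $U^*$ has weight at least $\tau$. We show that a trial succeeds. Fix $s\in U^*$ and condition on $s\in A$. In expectation, half of $y^s$ ends in $S-A$. Hence at least a quarter of it does so with probability at least $1/3$.

It follows that for some $A$ there is $U'\subseteq U^*\cap A$, with $f(U')\ge\tau/6$, whose members simultaneously send $D_s/96$ to $S-A$ by a flow of norm at most $3\alpha$. Take $\beta$ with $\beta/2<f(U')\le\beta$. Then $g(U')\ge\beta/4$, so Lemma 4.1 returns a set of value at least $\beta/8$. ∎

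### 7.2 Proof of Lemma 7.4

We build a partial cover at level $1/96$. The procedure runs in stages $\theta=1/2,1/4,\dots$, ending with the first $\theta\le1/(2f(S))$.

In stage $\theta$, we *try* an uncovered facility $s$ as follows. Put $\lambda=\min\{1,\theta f_s/\tau\}$ and $\mu=D_s/24$. Let $g(Q')$ be the maximum of $2\lambda\nu/\mu-p(z)$ over extensions $z$ for $s$ from $Q'$ of value $\nu\le\mu$. Apply Lemma 4.1, with an optional arc to each site and budget $(1-\theta)f_s$. The try succeeds if the resulting set has $g(Q')\ge\lambda/2$. Two properties follow.

- If some set of weight at most $(1-\theta)f_s$ has an extension of value $\mu$ and price at most $\lambda$, then its $g$-value is at least $\lambda$, and the try succeeds.
- If the try succeeds, then the optimal extension has $\nu\ge\mu/4$ and price at most $2\lambda\nu/\mu$. Scaling it down gives an extension of value $\mu/4=D_s/96$ and price at most $\lambda/2$.

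After a successful try, add $s$ to $U$, add $Q'$ to $Q$, and add a cheapest extension from $Q'$ of value $D_s/96$ to $w$. We *charge* $\theta f_s$ to $s$. A stage ends when the tries of all uncovered facilities fail for the same $w$. The procedure succeeds as soon as the total charge reaches $\tau$, and it fails if the stages end first.

Each price is at most $1$ and at most the corresponding charge divided by $\tau$. Hence $\Phi(w)\le2$ throughout.

Suppose that the procedure succeeds. The set $S'=(S-U)\cup Q$ has weight at most $f(S)-\tau$. Following $w$ to the clients and then following $x$ backward brings $D_s/96$ from $Q$ to each $s\in U$. Forwarding along 96 times this flow gives a routing for $S'$ of norm at most $\alpha+96(\alpha+2)\le98\alpha$. This is outcome (i).

Suppose instead that the procedure fails. Let $T_\theta$ be the set of scattered or matched facilities with
$$\theta f_s\le f_s-f(Q_s)<2\theta f_s.$$
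A positive saving $f_s-f(Q_s)$ is an integer less than $f_s$. So every facility that contributes to $\Gamma$ lies in $T_\theta$ for exactly one stage $\theta$.

At the end of stage $\theta$, apply Lemma 6.3 to $T=T_\theta-U$. Each $s\in T-T_0$ has an extension $z^s$ from $Q_s$ of value at least $D_s/24$. Its try failed, so $p(z^s)>\lambda$. Since $p(z^s)\le q(T)\le1$, this means that $\theta f_s<\tau\,p(z^s)$. Therefore
$$\theta f(T)\le\theta\tau+\tau\,q(T_\theta).$$
Each $s\in T_\theta-T$ was covered in this stage or an earlier one, so it was charged at least $\theta f_s$. The total charge is less than $\tau$, and both $\sum_\theta\theta$ and $\sum_\theta q(T_\theta)$ are at most $1$. Summing over the stages gives
$$\Gamma\le2\sum_\theta\theta f(T_\theta)<2(\tau+\tau+\tau)=6\tau.\qquad∎$$

### 7.3 Proof of Lemma 7.5

Let $M$ be the set of matched facilities, let $M^*=\{o_s:s\in M\}$, and let $\Delta=\sum_{s\in M}\max\{f_{o_s}-f_s,0\}$. We first show that $M$ and $M^*$ account for nearly all of $S$ and $S^*$.

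**Claim 7.6** *We have $f(S)<K+25\tau$, $\Delta<25\tau$, $f(S-M)<75\tau$, and $f(S^*-M^*)<75\tau$.*

**Proof:** By Claim 6.1, the mixed facilities have weight less than $\tau$. Each scattered $s$ contributes at least $f_s/4$ to $\Gamma$. Hence the weight of the scattered facilities plus $\sum_{s\in M}\max\{f_s-f_{o_s},0\}$ is at most $4\Gamma<24\tau$.

Let $W$ be the weight of the crowded facilities. Adding the weights of the four classes gives
$$f(S)<25\tau+W+f(M^*)-\Delta. \tag{2}$$
Since the sets $O_s$ are disjoint, we also have
$$f(M^*)+\tfrac32W\le K<f(S). \tag{3}$$
Together, (2) and (3) give $f(S)<K+25\tau$ and $W/2+\Delta<25\tau$. Thus $W<50\tau$ and $f(S-M)<25\tau+W<75\tau$. Finally, (2) gives $f(S^*-M^*)<f(S)-f(M^*)<75\tau$. ∎

The procedure builds a new partial cover, this time at level $3/4$. Let $\theta_0$ be the largest number of the form $2^{-i}$, $i\ge1$, with $\theta_0f(S)\le\tau$. The stages are $\theta=\theta_0,2\theta_0,\dots,1/2$.

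In stage $\theta$, look for an uncovered $s$ and a single site $c$ such that

- $f_c\le(1+\theta)f_s$, and
- a cheapest extension for $s$ from $\{c\}$ of value $\frac34D_s$ has price at most $\theta f_s/\tau$.

As long as such a pair exists, add $s$ to $U$, add $c$ to $Q$, add the extension to $w$, and charge $\theta f_s$ to $s$. At all times, $\Phi(w)$ is at most the total charge divided by $\tau$.

For the analysis, define for each $s\in M$
$$r_s=\max\{f_{o_s}-f_s,\;2\tau q_s\}/f_s,$$
and let $M_\theta=\{s\in M:r_s>\theta\}$. By Claim 7.6, $\sum_{s\in M}r_sf_s\le\Delta+2\tau\le27\tau$.

**Claim 7.7** *At the end of each stage $\theta$, the total charge is at most $186\tau$, and $f(M-U)\le2\tau+f(M_\theta)$.*

**Proof:** We use induction on the stages. The first stage charges at most $\theta_0f(S)\le\tau$. If the claim holds for a stage $\theta'$, then by Claim 7.6 the next stage charges at most $2\theta'(77\tau+f(M_{\theta'}))$.

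The numbers $2\theta'$ sum to at most $1$, and those with $\theta'<r_s$ sum to at most $4r_s$. So the total charge through stage $\theta$ is at most
$$\tau+77\tau+4\cdot27\tau=186\tau.$$
In particular, $\|w\|\le186$, and Lemma 6.3 applies to $T=M-U-M_\theta$.

Each $s\in T-T_0$ has $f_{o_s}\le(1+\theta)f_s$. By Claim 6.2, its extension $z^s$ from $\{o_s\}$ has value at least $\frac34D_s$. The stage has ended, so $p(z^s)>\theta f_s/\tau$. On the other hand, $q_s\le\theta f_s/(2\tau)$ for all $s\in T$. Hence
$$\frac\theta\tau\,f(T-T_0)\le q(T)\le\frac\theta{2\tau}\,f(T).$$
This gives $f(T)\le2f(T_0)<2\tau$, which proves the claim. ∎

Let $P$ be the final set $Q$, and let $S^\circ=S^*-\{o_s:s\in M\cup\emptyset,\ s\in U\}$; that is, $S^\circ$ is obtained from $S^*$ by removing the partners of the covered matched facilities. By Claims 7.6 and 7.7,
$$f(P)\le f(S)+186\tau<K+211\tau.$$
Since $f(M_{1/2})\le54\tau$, we have $f(M-U)\le56\tau$, and so
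$$f(S^\circ)\le75\tau+\tfrac32\cdot56\tau=159\tau.$$

The next claim supplies the reset: its bound does not involve $\alpha$.

**Claim 7.8** *The set $P\cup S^\circ$ is $375$-feasible.*

**Proof:** Fix $s\in M\cap U$. The flow $w$ delivers $\frac34D_s$ from $P$ to $t_s$, using at most $d^s_j$ at each client $j$. The chunks that connect $s$ to $o_s$ have total size greater than $\frac{19}{24}D_s$, also with at most $d^s_j$ at each $j$.

Since $\sum_jd^s_j=D_s$, these two deliveries overlap in at least $\frac{13}{24}D_s$ units. Following $w$ to the clients and then following $x^*$ backward brings this amount from $P$ to $o_s$. Different facilities $s$ use different parts of $w$ and of $x^*$, so the total load is at most $w+x^*$.

By Claim 6.2, scaling by at most $25/13<2$ brings $D^*_{o_s}$ to each such $o_s$. Forwarding turns $x^*$ into a routing for $P\cup S^\circ$ of norm at most $1+2(186+1)=375$. ∎

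The procedure does not know $S^\circ$, but it does not need to. It applies Corollary 5.2 to $P$, with $\varepsilon=1$, $K'=159\tau$, and $375$ in place of $\alpha$. Together with $P$, the resulting set is 750-feasible and has weight at most
$$K+211\tau+14\cdot159\tau\le K+2500\tau.$$
This is outcome (ii), and Lemma 7.5 is proved. ∎

## 8 Label Selection in Hypergraphs

Because we allow capacities on nodes, the main result applies to hypergraphs. Consider a hypergraph with positive rational hyperedge weights, rational vertex demands $d_j\ge0$, and opening costs on the vertices. Let $\delta(C)$ be the total weight of the hyperedges that meet both $C$ and its complement. The objective of [9] extends to
$$\Psi(S)=\min\{\delta(C)/d(C):C\cap S=\emptyset,\ d(C)>0\}.$$

**Corollary 8.1** *Given a budget on the opening costs, one can find in polynomial time a set within the budget that maximizes $\Psi$ up to an absolute constant factor.*

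**Proof:** If all vertices of positive demand fit within the budget, return them. Otherwise, form the incidence graph of the hypergraph. Give each hyperedge node a capacity equal to its weight, and let all costs be zero within the capacities.

By the max-flow min-cut theorem, $\Psi(S)\ge\lambda$ exactly when $S$ can route the demands $\lambda d$ within the capacities. For any positive $\lambda$ that is at most the optimum, Corollary 7.2 therefore returns a set with $\Psi(S)\ge\lambda/a$. The positive values of $\Psi$ have polynomial length, so it suffices to try polynomially many powers of two for $\lambda$ and keep the best set. ∎

## A Decomposing the Difference of Two Flows

Both deferred lemmas are proved by decomposing the difference of two flows, in the manner of the appendices of [13].

**Proof of Lemma 4.1:** Switching an arc on cannot raise the minimum cost, so $g$ is nondecreasing.

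Let $a$ and $b$ be distinct optional arcs outside $Q$. Let $x$ be optimal for $Q$, and let $x'$ be optimal for $Q+a+b$. Decompose $x'-x$ conformally into simple cycles. The arcs $a$ and $b$ are used only forward, and both leave the root, so no cycle uses both.

Let $z$ be the sum of the cycles through $a$. Then $x+z$ is allowed for $Q+a$, and $x'-z$ is allowed for $Q+b$. On every arc, their two values lie between those of $x$ and $x'$ and have the same sum. By convexity,
$$h(Q+a)+h(Q+b)\le h(Q)+h(Q+a+b),$$
so $g$ is submodular.

Each value of $g$ is computed by a minimum-cost flow. Sviridenko [16] gives a deterministic $(1-1/e)$-approximation algorithm for maximizing a nonnegative, nondecreasing submodular function under one knapsack constraint with nonnegative integer weights. It uses polynomially many evaluations, which proves the second statement. ∎

**Proof of Lemma 6.3:** For $s\in T$, let $y^s$ be the part of $x^*$ that serves the chunks connecting $s$ to $Q_s$. We view it as a flow in $H$ of value $m(s,Q_s)$ from $Q_s$ to $t_s$. Let $y=\sum_{s\in T}y^s$. Then $y$ respects the arc capacities of $H$, its load is at most $x^*$, and $\Phi(y)\le q(T)$.

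Take a conformal decomposition of $y-w$. The nodes of net supply are of two kinds:

- nodes $o^-$ with $o\in Q_{s'}$ for some $s'\in T$, whose net supply is at most their supply in $y^{s'}$; and
- sinks $t_{s'}$ with $s'\in U$.

The facility $s'$ is unique in the first case because the sets $Q_{s'}$ are disjoint. In both cases, we call $s'$ the *owner* of the paths that start at that node. No path passes through a sink, since $w$ uses only the sinks of $U$ and $y$ uses only those of $T$.

For $s\in T$, the paths that end at $t_s$ carry $m(s,Q_s)$ in total. Call such a path *foreign* if its owner is not $s$. Let $T_0$ be the set of $s\in T$ whose foreign paths carry at least $D_s/24$.

We first show that $T_0$ is leaky. Project each foreign path to a walk in $G$, and extend the walk at both ends as follows.

- The paths that enter $t_s$ from $j^+$ carry at most $d^s_j$. Continue them from $j$ to $s$ by following $x$ backward.
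- The paths that leave a sink $t_{s'}$ toward $j^+$ carry at most $d^{s'}_j$. Prefix them with walks of $x$ from $s'$ to $j$.
- The paths that start at $o^-$, with $o\in Q_{s'}$, carry at most $m(s',o)$. Prefix them with the walks from $s'$ to $o$ given by the chunks connecting these two facilities.

Each resulting walk joins $s$ to its owner, which is a different facility of $S$. By (1), the projected paths have load at most $2(y+w)$. The added pieces have load at most $y+2x$, since each part of $x$ is used at most once at each end. The total norm is thus at most
$$3+2\cdot186+2\alpha\le3\alpha.$$
Reversing the walks shows that $T_0$ is leaky. Since $S$ is stable, $f(T_0)<\tau$.

For $s\in T-T_0$, let $z^s$ be the sum of the paths that end at $t_s$ and are owned by $s$. They start in $Q_s$ and carry more than $m(s,Q_s)-D_s/24$. The flow $w+z^s$ lies between $w$ and $y$ on every arc, so $z^s$ is an extension.

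It remains to bound the prices. At a node $v$ with $y_v\le w_v$, no $z^s$ increases the load, so $v$ contributes nothing. At any other node, the numbers $z^s_v$ are nonnegative and sum to at most $y_v-w_v$. By convexity,
$$\sum_{s\in T-T_0}\bigl(\varphi_v(w_v+z^s_v)-\varphi_v(w_v)\bigr)\le\varphi_v(y_v)-\varphi_v(w_v)\le\varphi_v(y_v).$$
Summing over $v$ gives $\sum_{s\in T-T_0}p(z^s)\le\Phi(y)\le q(T)$. ∎
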